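# Optimal Boosting over Convex Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider boosting for contextual decisions in a convex body, in the statistical model of Hazan and Singh. Their booster rescales weak predictions out of the body and then maps them back. We ask how the shape of the body determines the number of weak learners this requires.

For linear losses over $\ell_p$ balls with $1\le p\le2$, we determine the optimal excess loss up to absolute constants, jointly in $p$, the dimension, the edge $\gamma\le1/2$ and the number of calls $N$. The dimension-free rate is $N^{-1/2}$ down to $p=3/2$, and $N^{-(p-1)}$ below it. An arbitrarily small change to the ball can change the exponent. We also give tight dimension-free rates for $2\le p\le\infty$, and show that $k$ actions with arbitrary costs take $\Theta(k/\gamma^2\varepsilon^2)$ calls.

For every convex body, we show that the optimal excess loss of an ensemble of size $N$ equals the least bias of an $N$-sample estimator with values in the body.

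## 1 Introduction

In agnostic boosting, a learner has a procedure that recovers a $\gamma$ fraction of the best hypothesis's advantage over random guessing, and must recover all of it. For binary labels, $O(1/\gamma^2\varepsilon^2)$ calls give excess error $\varepsilon$ [KK09, Fel10].

Hazan and Singh [HS21] extend this to decisions in any convex body $\mathcal K$. They multiply the weak predictions by $1/\gamma$, average them, and project onto $\mathcal K$. An *extension operator* modifies the loss so that it pays for the projection in advance. After $N$ calls the excess loss is $O(GD/\gamma\sqrt N)$, where $G$ and $D$ are the Euclidean Lipschitz constant and diameter.

The weak learning condition involves no Euclidean norm. Moreover, for linear losses the return to $\mathcal K$ is the only obstacle, since one call is optimal when $\gamma=1$. What does this return cost, and which property of $\mathcal K$ sets the cost?

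If the rescaled average misses its target by a vector of length $\tau$, one expects to pay $\tau$. We show that a corner can force this payment. Near a smooth boundary, however, tangential errors are cheap and the normal error is one-dimensional. Over an $\ell_p$ ball with $p\le 2$, the true cost is $\tau^p$ plus the cost of boosting over an interval.

### 1.1 Setting and contributions

Let $\mathcal K\subset\mathbb R^d$ be a convex body with centroid $0$, and let $\|\cdot\|$ be the norm with unit ball $(\mathcal K-\mathcal K)/2$. A linear loss is *unit* if $\|f\|_*\le1$, that is, if it varies by at most $2$ on $\mathcal K$. This differs from the scaling in [HS21] by a factor of two.

Let $\mathcal H$ be a class of maps from a context set $\mathcal C$ to $\mathcal K$. For a distribution $\mathcal D$ over losses and contexts, write $F_{\mathcal D}(h)=\mathbb E_{(f,c)\sim\mathcal D}f(h(c))$. The *excess loss* of $h$ is $F_{\mathcal D}(h)-\inf_{h^\star\in\mathrm{CH}(\mathcal H)}F_{\mathcal D}(h^\star)$, where CH denotes the convex hull.

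**Definition 1** ([HS21]). A *$\gamma$-weak optimizer* with tolerance $\varepsilon_0$, called on a distribution $\mathcal D'$ over unit linear losses and contexts, returns $W:\mathcal C\to\mathcal K$ with
$$F_{\mathcal D'}(W)\le\gamma\inf_{h\in\mathcal H}F_{\mathcal D'}(h)+\varepsilon_0 .$$

A *booster* knows $\mathcal K$, $\gamma$ and $\mathcal C$, but not $\mathcal H$. It may inspect any finite number of samples from $\mathcal D$, fixed independently of the instance $(\mathcal C,\mathcal H,\mathcal D)$. It calls the weak optimizer adaptively, on distributions given by sampling procedures that may themselves draw from $\mathcal D$. It sees each returned hypothesis in full, and may output any map $\mathcal C\to\mathcal K$.

Let $\mathcal E_N(\mathcal K)$ be the minimax expected excess loss of boosters making $N$ calls. The worst case is over instances with unit linear losses and over weak optimizers with $\varepsilon_0=0$. Throughout,
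$$\sigma=\frac1{\gamma\sqrt N},$$
and $\asymp,\gtrsim$ hide absolute constants only. We write $B_p^d$ for the unit $\ell_p$ ball and $\Delta_k$ for the centered simplex on $k\ge2$ actions.

**Theorem 2 (Main).** *For all $\gamma\le1/2$, $N,d\ge1$ and $1\le p\le2$,*
$$\boxed{\ \mathcal E_N(B_p^d)\asymp\min\Big\{1,\ \sigma+\min(d,N)^{1-p/2}\,\sigma^p\Big\}.\ }$$
*In addition, $\mathcal E_N(\Delta_k)\asymp\min\{1,\sigma\sqrt k\}$, $\ \mathcal E_N(B_\infty^d)\asymp\min\{1,\sigma\}$, and*
$$\sup_d\mathcal E_N(B_p^d)\asymp\min\{1,\sigma+p\sigma^2\}\qquad(2\le p<\infty).$$

The upper bounds are attained by an efficient algorithm. The theorem and its proof have three consequences.

1. **A transition at $p=3/2$.** For $1<p\le2$ and $\varepsilon$ below an absolute constant, the optimal number of calls is
$$\Theta\left(\frac1{\gamma^2\varepsilon^2}+\min\left\{\frac{d^{2/p-1}}{\gamma^2\varepsilon^{2/p}},\ \Big(\frac1{\gamma^p\varepsilon}\Big)^{1/(p-1)}\right\}\right).$$
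The bound of [HS21] gives $d^{2/p-1}/\gamma^2\varepsilon^2$. In unbounded dimension, the dependence $\varepsilon^{-2}$ survives exactly when $p\ge3/2$.

2. **Nearly identical bodies have different exponents.** For every $\eta\in(0,1]$ and $d>N$, a body within a factor $1+\eta$ of $B_{3/2}^d$ has excess loss $\gtrsim\eta N^{-1/3}$. For fixed $\gamma$, the ball itself has rate $N^{-1/2}$. So no quantity that is stable under equivalent norms, such as $GD$ or a type constant, can determine the rate.

3. **Actions cost linearly.** Cost-sensitive policies over $k$ actions take $\Theta(k/\gamma^2\varepsilon^2)$ calls, even at $\gamma=1/2$ and with arbitrary aggregation.

Our second result holds for every body. Define $\mathcal E_N^{\rm ens}(\mathcal K)$ like $\mathcal E_N(\mathcal K)$, with two changes. The booster may make any fixed finite number of calls, and its output must be $c\mapsto\Phi(W^{i_1}(c),\dots,W^{i_N}(c))$ for indices and a rule $\Phi:\mathcal K^N\to\mathcal K$ of its choice.

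Call a distribution $\nu$ on $\mathcal K$ *admissible* if it has finite support and mean $\gamma u_\nu$ with $u_\nu\in\mathcal K$. The *least bias* is
$$b_N(\mathcal K)=\inf_{\Phi:\mathcal K^N\to\mathcal K}\ \sup_{\nu\text{ admissible}}\big\|\mathbb E_{w\sim\nu^{\otimes N}}\Phi(w)-u_\nu\big\| .$$

**Theorem 3.** *For every convex body $\mathcal K$ and $\gamma\in(0,1)$, $\ \mathcal E_N^{\rm ens}(\mathcal K)=b_N(\mathcal K)\le\mathcal E_N(\mathcal K)$.*

Our lower bounds are proved for $b_N$. The rates in Theorem 2 therefore also give the optimal ensemble size when calls are free.

### 1.2 Related Work

The model, the rescaled Frank–Wolfe iteration and the idea of extending the loss come from [HS21]. Rescaling and projecting over an interval appears in [BCHM20]. Later work on agnostic boosting improves the sample complexity for binary labels [GS24, CHP26]. The rate $\sigma$ for an interval is familiar from this literature. Our subject is the dependence on the decision set, for which we know of no earlier tight bounds.

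Sparse convex approximation in $\ell_p$ has rate $N^{-(1-1/p)}$ for $1<p\le2$ [DGDS97]; see [CP19] for its connection to Frank–Wolfe. This is the length $\tau$ above, and Theorem 2 improves on its exponent for every $1<p<2$. The closest antecedent of our upper bound is Shimkin's observation that Blackwell's algorithm approaches a smooth target faster in Euclidean distance [Shi16].

Lower bounds from independently perturbed weak hypotheses go back to Freund [Fre95], and are used for online gradient boosting in [BHKL15]. The conflict between unbiasedness and staying in range is classical [Hoe84]. It is central to Bernoulli factories [KO94, NP05], including those for polytopes [NPS21]. Theorem 3 identifies a fixed-sample version of that problem with boosting.

## 2 Smooth Boundaries and the Extension Operator

### 2.1 Preliminaries

Distances are measured in $\|\cdot\|$, and $\nabla$ denotes a fixed choice of subgradient. A convex function $P$ has *remainder* $R$ if
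$$P(z+y)\le P(z)+\nabla P(z)\cdot y+R(\|y\|)\quad\text{for all }z,y.$$
We always require that $R(t)$ be nondecreasing and $R(t)/t^2$ nonincreasing. A loss is *tame* if it is convex and $1$-Lipschitz on $\mathbb R^d$ with remainder $t^2$. Unit linear losses are tame.

For $1\le r\le2$, a norm is *$(r,S)$-smooth* if
$$\|z+y\|^r+\|z-y\|^r\le2\|z\|^r+S\|y\|^r .\tag{1}$$
Subtracting the subgradient inequality for $\|z-y\|^r$ shows that $\|\cdot\|^r$ then has remainder $St^r$. The $\ell_p$ and Schatten-$p$ norms are $(p,2)$-smooth for $1\le p\le2$ (the Clarkson–McCarthy inequalities) and $(2,2(p-1))$-smooth for $2\le p<\infty$; see [BCL94].

We use the soft hinge $\chi_a(t)=a\log(1+e^{t/a})$. It satisfies
$$t_+\le\chi_a(t)\le t_++a,\qquad 0\le\chi_a'\le1,\qquad0\le\chi_a''\le1/(4a).$$

### 2.2 The extension operator

**Definition 4.** A *$(v,L,R)$-extension* of a family of losses consists of one map $\Pi:\mathbb R^d\to\mathcal K$ and, for each loss $f$, a convex $\hat f:\mathbb R^d\to\mathbb R$ such that:

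1. $f(\Pi(z))\le\hat f(z)$ for all $z$;
2. $\hat f\le f+v$ on $\mathcal K$;
3. $\hat f$ is $L$-Lipschitz with remainder $R$.

The operator of [HS21] smooths the penalized loss equally in all directions. For symmetric $\mathcal K$, the penalty $\mathrm{Dist}(z,\mathcal K)=(\|z\|-1)_+$ is a hinge composed with a norm. We smooth the two separately.

**Lemma 5.** *Let $\mathcal K$ be symmetric and $1\le r\le2$. Let $P$ be convex with remainder $R_0$, and suppose $\|z\|^r\le P(z)\le\|z\|^r+\alpha$. Suppose also that $\psi=(1+P)^{1/r}$ is convex and $1$-Lipschitz. Then*
$$\hat f=f+V,\qquad V=2\chi_\sigma(\psi-2^{1/r}),\qquad\Pi(z)=z/\max\{1,\|z\|\}$$
*is an extension of the tame losses, with*
$$v=2\sigma+2\alpha,\qquad L=3,\qquad R(t)=2R_0(t)+\Big(1+\frac1{4\sigma}\Big)t^2 .$$

*Proof.* The function $V$ is convex and $2$-Lipschitz. The convex function $(1+t^r)^{1/r}$ has slope at least $1/2$ at $t=1$. Hence $V(z)\ge(\|z\|-1)_+=\|z-\Pi(z)\|$, which gives property 1. On $\mathcal K$ we have $\psi\le2^{1/r}+\alpha$, which gives property 2.

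The map $t\mapsto(1+t)^{1/r}$ is concave with slope in $(0,1]$ for $t\ge0$, so $\psi$ has remainder $R_0$. Put $\delta=\psi(z+y)-\psi(z)$. Taylor's theorem gives
$$V(z+y)\le V(z)+2\chi_\sigma'(\psi(z)-2^{1/r})\,\delta+\delta^2/(4\sigma).$$
Now use $\delta\le\nabla\psi(z)\cdot y+R_0(\|y\|)$ and $|\delta|\le\|y\|$, and add the remainder of $f$. ∎

## 3 Algorithm and Main Theorems

The algorithm is the iteration of [HS21], run with a different extension.

> **Algorithm 1.** Input: a weak optimizer and a $(v,L,R)$-extension.
>
> 1. Set $h^0=0$.
> 2. For $i=1,\dots,N$:
>    - Let $\mathcal D^i$ draw $(f,c)\sim\mathcal D$ and output the context $c$ with the linear loss $x\mapsto\nabla\hat f(h^{i-1}(c))\cdot x/L$.
>    - Call the weak optimizer on $\mathcal D^i$ to obtain $W^i$.
>    - Set $h^i=(1-\eta_i)h^{i-1}+\eta_iW^i/\gamma$, where $\eta_i=2/(i+1)$.
> 3. Return $h=\Pi\circ h^N$.

**Theorem 6 (Upper bounds).** *With a suitable extension, Algorithm 1 has excess loss at most $3\varepsilon_0/\gamma$ plus the following quantity.*

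| | Decision set | Losses | Bound |
|---|---|---|---|
| (a) | ball of an $(r,S)$-smooth norm | tame | $22\sigma+32\,S\,N^{1-r/2}\sigma^r$ |
| (b) | $B_p^d$, $1\le p\le2$ | tame | $22\sigma+34\,d^{1-p/2}\sigma^p$ |
| (c) | $B_\infty^d$ | unit linear | $86\sigma$ |
| (d) | $\Delta_k$ | tame | $22\sigma\sqrt k$ |

For $\ell_p$ balls and the simplex, $\Pi$ and the gradient of the penalty are computable in time linear in the dimension.

For $1\le p\le2$ and $0\le\eta\le1$, let $B_{p,\eta}^d$ be the unit ball of $\|x\|_p+\eta\|x'\|_p$, where $x'$ is $x$ with its first coordinate deleted. Then $B_{p,\eta}^d\subseteq B_p^d\subseteq(1+\eta)B_{p,\eta}^d$.

**Theorem 7 (Lower bounds).** *Let $\gamma\le1/2$.*

- *(a) Every symmetric body has $b_N(\mathcal K)\gtrsim\min\{1,\sigma\}$.*
- *(b) For $d\ge2$, $\ b_N(B_{p,\eta}^d)\gtrsim\tau^p+\eta\tau$, where $\tau=\min\{1,\min(d,N)^{1/p-1/2}\sigma\}$.*
- *(c) For $2\le p<\infty$, $\ \sup_db_N(B_p^d)\gtrsim\min\{1,p\sigma^2\}$.*
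- *(d) $b_N(\Delta_k)\gtrsim\min\{1,\sigma\sqrt k\}$.*

Excess loss never exceeds $2$, so Theorem 2 follows from Theorems 3, 6 and 7. Theorem 7(b) with $\eta>0$ gives the second consequence in Section 1.1.

## 4 Analysis

We first carry out the Frank–Wolfe calculation with a general remainder.

**Lemma 8.** *For every $h^\star\in\mathrm{CH}(\mathcal H)$, Algorithm 1 satisfies*
$$F_{\mathcal D}(h)\le\mathbb E\hat f(h^N(c))\le F_{\mathcal D}(h^\star)+v+N\,R\Big(\frac4{\gamma N}\Big)+\frac{L\varepsilon_0}\gamma .$$

*Proof.* The first inequality is property 1. Let $A_i=\mathbb E[\hat f(h^i(c))-\hat f(h^\star(c))]$. By linearity, the weak guarantee holds against $h^\star$:
$$\mathbb E\big[\nabla\hat f(h^{i-1}(c))\cdot(W^i(c)/\gamma-h^\star(c))\big]\le L\varepsilon_0/\gamma .$$
All iterates lie in $\mathcal K/\gamma$, so step $i$ has length at most $2\eta_i/\gamma$. Property 3 and convexity give
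$$A_i\le(1-\eta_i)A_{i-1}+\eta_iL\varepsilon_0/\gamma+R(2\eta_i/\gamma).$$
Since $R(t)/t^2$ is nonincreasing, $i(i+1)R(2\eta_i/\gamma)\le N(N+1)R(2\eta_N/\gamma)$. Multiplying the recurrence by $i(i+1)$ and summing yields
$$A_N\le L\varepsilon_0/\gamma+N\,R(2\eta_N/\gamma).$$
Property 2 and $\eta_N\le2/N$ finish the proof. ∎

*Proof of Theorem 6.* We may assume $\sigma\le1$. For the extension in Lemma 5, Lemma 8 bounds the excess loss by
$$22\sigma+2\alpha+2N\,R_0\big(4/(\gamma N)\big)+3\varepsilon_0/\gamma .\tag{2}$$

(a) Take $P=\|\cdot\|^r$, $\alpha=0$ and $R_0(t)=St^r$. Here $\psi(z)$ is the $\ell_r$ norm of $(1,\|z\|)$, so it is convex and $1$-Lipschitz. Substitute $N(\gamma N)^{-r}=N^{1-r/2}\sigma^r$ in (2).

(b) Take $r=p$ and $P(z)=\sum_j(z_j^2+a^2)^{p/2}$, with $a=\sigma/\sqrt d$. Now $\psi$ is the $\ell_p$ norm of the vector with entries $1$ and $\sqrt{z_j^2+a^2}$, so it is convex and $1$-Lipschitz. Subadditivity of $t^{p/2}$ allows $\alpha=da^p$.

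Each summand of $P$ has second derivative at most $pa^{p-2}$, and $\|y\|_2\le\|y\|_p$. So we may take $R_0(t)=a^{p-2}t^2$. Both $da^p$ and $a^{p-2}\sigma^2$ equal $d^{1-p/2}\sigma^p$, and (2) gives the claim.

(c) Let $V$ be the penalty from (a) for $[-1,1]$, with $r=S=2$. For $f(z)=\sum_jf_jz_j$, put
$$\hat f(z)=f(z)+\sum_j|f_j|\,V(z_j),$$
and let $\Pi$ clip each coordinate. Since $\sum_j|f_j|\le1$, this extension has the same $v,L,R$ as the one for the interval. The bound is $22\sigma+64\sigma^2\le86\sigma$.

(d) On the hyperplane containing $\Delta_k$, our norm is $\ell_1$. In the coordinates $x_j=z_j+1/k$, let $\Pi$ replace $x$ by its normalized positive part. This moves $x$ by $2\sum_j(-x_j)_+$. Hence $\hat f=f+2\sum_j\chi_a(-x_j)$ is an extension with $v=2ka$, $L=3$ and $R(t)=(1+1/(4a))t^2$. With $a=\sigma/\sqrt k$, Lemma 8 gives $6\sigma\sqrt k+16\sigma^2\le22\sigma\sqrt k$. ∎

## 5 Boosting and Unbiased Estimation

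This section proves Theorem 3. For the lower bounds, the weak optimizer will return a random hypothesis that is valid on average. The next lemma lets us condition on its being valid, at a cost that does not depend on the number of contexts.

**Lemma 9.** *Let $Y$ be a finite sum of independent mean-zero variables, each taking each of its values with probability at least $\nu_{\min}$. Then $\Pr[Y\le0]\ge1/B$, where $B=4(3+1/\nu_{\min})$.*

*Proof.* Assume $\mathbb EY^2>0$, as otherwise the claim is immediate. Each summand satisfies $\mathbb EX^4\le(\mathbb EX^2)^2/\nu_{\min}$, so $\mathbb EY^4\le(B/4)(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E(-Y)_+=\mathbb E|Y|/2\ge\sqrt{\mathbb EY^2/B}$. By Cauchy–Schwarz, the left side is at most $\sqrt{\mathbb EY^2\cdot\Pr[Y\le0]}$. ∎

*Proof of Theorem 3.* **A hard prior.** Fix $b<b_N$. The rules $\Phi$ form a compact convex set in the product topology. For a unit linear $f$ and an admissible $\nu$, the quantity $f(\mathbb E_{\nu^{\otimes N}}\Phi-u_\nu)$ is continuous and affine in $\Phi$. The closed sets on which these quantities are at most $b$ have empty intersection, so finitely many of them do.

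The minimax theorem now gives a finitely supported prior $\pi$ on pairs $(f,\nu)$ such that, for $(f,\nu)\sim\pi$ and $w\sim\nu^{\otimes N}$,
$$\mathbb E\min_{x\in\mathcal K}\mathbb E[f(x)\mid w]-\mathbb Ef(u_\nu)\ge b.\tag{3}$$

**The instance.** Take $T$ contexts, and draw $(f_c,\nu_c)\sim\pi$ independently for each. Let $\mathcal D$ be uniform on the pairs $(f_c,c)$. Let $\mathcal H=\{h^\star\}$, where $h^\star(c)=u_{\nu_c}$.

On a query $\mathcal D'$, the weak optimizer draws $W(c)\sim\nu_c$ independently over $c$, conditioned on $F_{\mathcal D'}(W)-\gamma F_{\mathcal D'}(h^\star)\le0$. It is therefore always valid with $\varepsilon_0=0$. Before conditioning, this difference is a sum of independent mean-zero terms, one per context. By Lemma 9 the event has probability at least $1/B$, with $B$ depending only on $\pi$.

Let $\mathbb P_0$ be the joint law of the instance and the hypotheses when no conditioning is done. Whatever the queries are, the true joint law after $Q$ calls has density at most $B^Q$ with respect to $\mathbb P_0$.

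**Proof that $\mathcal E_N\ge b_N$.** Fix the booster's coins, and suppose it inspects $n$ samples. There are at most $(T|\mathrm{supp}\,\pi|)^n$ sample sequences. For each fixed sequence $s$, the output $h_s$ is a function of $W^1,\dots,W^N$.

Under $\mathbb P_0$, given these hypotheses, the terms $f_c(h_s(c))\in[-2,2]$ are independent. Their means are at least
$$r_c=\min_{x\in\mathcal K}\mathbb E[f_c(x)\mid W^1(c),\dots,W^N(c)].$$
The $r_c$ are i.i.d., and so are the $f_c(h^\star(c))$. By (3) and three applications of Hoeffding's inequality, for any $\zeta>0$,
$$\mathbb P_0\big[F_{\mathcal D}(h_s)-F_{\mathcal D}(h^\star)<b-3\zeta\big]\le3e^{-T\zeta^2/8}.$$
The true probability that this happens for some $s$ is at most $3B^N(T|\mathrm{supp}\,\pi|)^ne^{-T\zeta^2/8}$, which vanishes as $T\to\infty$. Excess loss is bounded, so some instance has expected excess loss at least $b-3\zeta-o(1)$.

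**Proof that $\mathcal E_N^{\rm ens}\ge b_N$.** Suppose the booster makes $Q$ calls. Its rule $\Phi$ is evaluated only on a finite set of tuples determined by $\pi$. Round its values to a $\zeta$-net of $\mathcal K$, at a cost of $\zeta$. The number of choices of indices and rounded rule is then independent of $T$.

For each choice, the excess loss under $\mathbb P_0$ is an average of $T$ bounded i.i.d. terms. Their mean is at least $b$ by (3), as they use at most $N$ independent draws. Hoeffding's inequality, a union bound and the density bound $B^Q$ conclude as before.

**Proof that $\mathcal E_N^{\rm ens}\le b_N$.** Let $\Phi$ have bias at most $b_N+\zeta$, and let $\mathcal K$ contain the ball of radius $r_0$ about $0$. Consider any finitely supported $\nu$ on $\mathcal K$, and write its mean as $\gamma z$. There is $s\in[0,1]$ with $s\le\mathrm{Dist}(z,\mathcal K)/r_0$ and $(1-s)z\in\mathcal K$. The mixture $(1-s)\nu+s\delta_0$ is admissible, and coupling it with $\nu$ gives
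$$\|\mathbb E_{\nu^{\otimes N}}\Phi-z\|\le b_N+\zeta+A\cdot\mathrm{Dist}(z,\mathcal K),\qquad A=(2N+2/\gamma)/r_0.\tag{4}$$

Let $\mathrm{Dist}_2$ be Euclidean distance, and choose $A'$ with $A'\,\mathrm{Dist}_2\ge A\,\mathrm{Dist}$. Then
$$\hat f=f+\sqrt{A'^2\,\mathrm{Dist}_2(\cdot,\mathcal K)^2+\zeta^2},$$
with $\Pi$ a nearest-point map, is an extension with $v=\zeta$ and a quadratic remainder. Run Algorithm 1 with $Q$ calls, where $Q$ is large enough that Lemma 8 gives $\mathbb E\hat f(h^Q(c))\le F_{\mathcal D}(h^\star)+2\zeta$.

The function $\gamma h^Q$ is a convex combination of $W^1,\dots,W^Q$. Draw $N$ indices independently from its weights, and aggregate the chosen hypotheses with $\Phi$. By (4), the expected loss at $(f,c)$ is at most $\hat f(h^Q(c))+b_N+\zeta$. The expected excess loss is thus at most $b_N+3\zeta$. ∎

*Remark.* The hard weak optimizer can also work from $n_0$ samples, by conditioning on validity for their empirical distribution. The density bound is unchanged. By that bound and Hoeffding's inequality, it meets tolerance $\varepsilon_0$ except with probability $Be^{-n_0\varepsilon_0^2/8}$, independently of $T$.

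## 6 Lower Bounds on the Bias

We hide $m$ small independent signals in $\nu$, and let the loss reward guessing their signs. In high dimension, an estimator could profit from the few signals on which the evidence happens to be strong. To prevent this, most signals are decoys, three times larger but carrying no reward. Strong evidence then points to a decoy.

Let $\Lambda=\kappa N$, where $\kappa\ge10$ is an absolute constant fixed below. Take $1\le m\le N$ and
$$0<\beta\le\beta_0=\tfrac1{20}\sqrt{m/\Lambda}.$$
Draw $\theta_1,\dots,\theta_m$ independently, equal to each of $\pm1$ with probability $1/20$ and each of $\pm3$ with probability $9/20$. For labels $(j,s)\in[m]\times\{\pm1\}$, define
$$\nu_\theta(j,s)=\frac{e^{s\beta\theta_j}}{2mZ},\qquad Z=\frac1m\sum_j\cosh\beta\theta_j\in[1,\cosh3\beta].$$
The rewards and the normalized signals are
$$\varphi_j=35\,\theta_j\mathbf 1\{|\theta_j|=1\},\qquad t_j=\frac{\sinh\beta\theta_j}{Z\sinh3\beta}.$$
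Both have mean zero by symmetry. Since $\beta\le1/20$,
$$|t_j|\le1,\qquad\nu_\theta(j,+)-\nu_\theta(j,-)=\frac{t_j\sinh3\beta}m,\qquad\mathbb E\varphi_jt_j\ge\frac{3.5\sinh\beta}{\cosh3\beta\,\sinh3\beta}\ge1.1 .\tag{5}$$

**Lemma 10.** *Let $a_{j,s}\in\mathcal K$ be points such that $u_\theta=\gamma^{-1}\sum_{j,s}\nu_\theta(j,s)a_{j,s}$ lies in $\mathcal K$ for all $\theta$. Let $g:\mathbb R^m\to\mathbb R^d$ be affine in each coordinate, with $\|g(\varphi)\|_*\le G$ for all $\theta$. For uniform signs $\xi\in\{\pm1\}^m$, put*
$$\Gamma=\mathbb E[g(\varphi)\cdot u_\theta]-\mathbb E\max_{x\in\mathcal K}g(\xi)\cdot x .$$
*Then $b_N(\mathcal K)\ge\Gamma/G-2e^{-\Lambda/2}$.*

*Proof.* Let $\Phi$ have bias at most $b$. Draw an infinite sequence of labels from $\nu_\theta$, and apply $\Phi$ to the points named by the first $N$. Then
$$\mathbb E[g(\varphi)\cdot u_\theta]\le\mathbb E[g(\varphi)\cdot\Phi]+Gb .$$

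Reveal the first $n$ labels, where $n\sim\mathrm{Poisson}(\Lambda Z)$ given $\theta$. We have $\Pr[n<N]\le e^N\mathbb Ee^{-n}\le e^{-\Lambda/2}$. Replace $\Phi$ by $0$ on this event. This changes the last expectation by at most $2Ge^{-\Lambda/2}$, and makes the output a function of the revealed data.

Given $\theta$, the label counts $n_{j,s}$ are independent Poisson variables with means $\Lambda e^{s\beta\theta_j}/(2m)$. With $y_j=\beta(n_{j,+}-n_{j,-})$, the likelihood of the revealed sequence is proportional to
$$\prod_j\exp\big(\theta_jy_j-(\Lambda/m)\cosh\beta\theta_j\big).$$
So the $\theta_j$ are independent given the data. The posterior means $\mu_j=\mathbb E[\varphi_j\mid\text{data}]$ are themselves independent, with mean zero.

We have $\cosh3y=\cosh y\,(1+4\sinh^2y)\ge4|\sinh y|$ and $\cosh3\beta-\cosh\beta\le5\beta^2$. Therefore, for every outcome,
$$|\mu_j|\le\frac{35\,|\sinh y_j|}{9\cosh3y_j}\,e^{5\beta^2\Lambda/m}\le\frac{35}{36}\,e^{1/80}<1 .$$

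Since $g$ is affine in each coordinate, $\mathbb E[g(\varphi)\mid\text{data}]=g(\mu)$. Any $\mathcal K$-valued function of the data thus earns at most $\mathbb E\max_xg(\mu)\cdot x$. Round each $\mu_j$ independently to a sign $\xi_j$ with conditional mean $\mu_j$. These signs are independent and uniform, and by Jensen's inequality the rounding does not decrease the expected maximum. Hence $\Gamma\le Gb+2Ge^{-\Lambda/2}$. ∎

Each construction below has $\Gamma/G\ge c/\Lambda$, for an absolute $c>0$ that does not depend on $\kappa$. Fix $\kappa$ so that $2e^{-\Lambda/2}\le c/(2\Lambda)$ whenever $\Lambda\ge\kappa$. Then $b_N\ge\Gamma/(2G)$ in each case.

*Proof of Theorem 7(a)–(c).* Let $\mathcal K$ be symmetric. Given $u_0\in\mathcal K$ and vectors $e_1,\dots,e_m$ of norm at most $2$, take $a_{j,s}=\gamma u_0+se_j/4$. These points lie in $\mathcal K$ because $\gamma\le1/2$. By (5),
$$u_\theta=u_0+\rho\sum_jt_je_j,\qquad\rho=\frac{\sinh3\beta}{4\gamma m}.$$
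By choosing $\beta$ we can realize any $0<\rho\le\sigma_0/\sqrt m$, where $\sigma_0=3/(80\gamma\sqrt\Lambda)\asymp\sigma$.

(a) Let $m=1$. Take a unit vector $e_1$ and a unit functional $e^*$ with $e^*\cdot e_1=1$. Set $\rho=\min\{\sigma_0,1/2\}$, $u_0=(1-\rho)e_1$ and $g(\varphi)=(1+\varphi)e^*$. Then $u_\theta\in\mathcal K$, we may take $G=36$, and
$$\Gamma=\mathbb E[(1+\varphi)(1-\rho+\rho t)]-\mathbb E[1+\xi]\ge\rho/10 .$$

(b) Let $e_0,\dots,e_{d-1}$ be the standard basis. Set
$$m=\min\{d-1,N\},\qquad\delta=\min\{\sigma_0m^{1/p-1/2},1/2\}\asymp\tau,\qquad\rho=\delta m^{-1/p}.$$
Choose $a\ge0$ so that $u^*=ae_0+\rho\sum_{j=1}^me_j$ has norm $1$, and let $u_0=ae_0$. The norm and its dual are monotone in the absolute values of the coordinates. In particular $u_\theta\in\mathcal K$.

Define $g^*$ by
$$g_0^*=(a/\|u^*\|_p)^{p-1},\qquad g_j^*=(\rho/\|u^*\|_p)^{p-1}+\eta(\rho/\delta)^{p-1}\quad(1\le j\le m),$$
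with the other coordinates zero. Hölder's inequality gives $\|g^*\|_*\le1$, and $g^*\cdot u^*=\|u^*\|_p+\eta\delta=1$.

Let $g(\varphi)=g_0^*e_0+\sum_{j=1}^m\varphi_jg_j^*e_j$. Then $\|g(\xi)\|_*\le1$, and we may take $G=35$. By (5) and $\|u^*\|_p\le1$,
$$\Gamma\ge g_0^*a+1.1\rho\sum_{j=1}^mg_j^*-1=\frac\rho{10}\sum_{j=1}^mg_j^*\ge\frac{\delta^p+\eta\delta}{10}.$$

(c) The bias $b_N$ is nonincreasing in $N$, and $p\sigma^2\ge1$ at $N=\lceil p\rceil$. So we may assume $N\ge p$. Take $m=N$ and $d=2^m$. After rescaling, $B_p^d$ is the unit ball of $L_p$ on $\omega\in\{\pm1\}^m$ with the uniform probability measure. We pair functions by expectation. Set
$$\delta=\min\{(p-1)\sigma_0^2,10^{-4}\},\qquad\rho=\sqrt{\frac\delta{(p-1)m}},\qquad\lambda=(p-1)\rho,$$
so that $\lambda^2\le\delta$. Let
$$u_0=\sqrt{1-\delta},\qquad e_j(\omega)=\omega_j,\qquad g(\varphi)(\omega)=\prod_j(1+\lambda\varphi_j\omega_j).$$
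Applying (1) once for each $j$, with the symmetry $\omega_j\mapsto-\omega_j$, gives $\|u_\theta\|_p^2\le1-\delta+(p-1)m\rho^2=1$. By (5),
$$\mathbb E[g(\varphi)\cdot u_\theta]\ge\sqrt{1-\delta}+1.1\,m\lambda\rho\ge1+0.59\,\delta .$$

Let $q=p/(p-1)\in(1,2]$. The even binomial coefficients satisfy $0\le\binom q{2i}\le\binom q2$ for $i\ge1$. So for $|x|<1$,
$$\|1+x\omega_j\|_q\le\exp\frac{(q-1)x^2}{2(1-x^2)} .$$
These norms multiply over $j$, and $(q-1)m\lambda^2=\delta$. It follows that $\|g(\xi)\|_q\le1+0.51\,\delta$ and $\|g(\varphi)\|_q\le e^{700\delta}\le2$. Hence $\Gamma\ge0.08\,\delta$ with $G=2$. ∎

### 6.1 Application to cost-sensitive policies

The simplex is the decision set for choosing among $k$ actions with arbitrary bounded costs. It is not symmetric, so we choose the points $a_{j,s}$ differently.

*Proof of Theorem 7(d).* The case $k=2$ is part (a). Otherwise let $m=\lfloor(k-1)/2\rfloor$. As in part (c), we may assume $N\ge m$.

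We use probability-vector coordinates, in which an admissible $\nu$ has mean $\gamma u+(1-\gamma)\mathbf 1/k$. This translation shifts both terms of $\Gamma$ equally, because $\mathbb Eg(\varphi)=\mathbb Eg(\xi)$. Label $2m$ actions by the pairs $(j,s)$ and call the remaining one or two *safe*. Let $e_{j,s}$ be the point mass on $(j,s)$, and let $e_0$ be uniform on the safe actions.

Take $\beta=\min\{\beta_0,\gamma/4\}$ and $x=e^{3\beta}\sinh3\beta$. Then $1+x=e^{3\beta}\cosh3\beta$ and $3\beta\le x\le4\beta\le\gamma$. Set
$$\lambda=(1-\gamma)\frac{2m}k(1+x)\le1,\qquad a_{j,s}=(1-\lambda)e_0+\lambda e_{j,s}.$$

The $(j,s)$ coordinate of $u_\theta$ is $\gamma^{-1}(\lambda\nu_\theta(j,s)-(1-\gamma)/k)$. It is nonnegative because $\nu_\theta(j,s)\ge1/(2m(1+x))$. These coordinates sum to
$$\delta=(1-\gamma)\frac{2m}k\cdot\frac x\gamma\le1,$$
and the safe actions share the remaining mass equally. So $u_\theta$ lies in the simplex.

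Let $g(\varphi)$ equal $1$ on the safe actions and $s\varphi_j$ on action $(j,s)$. We may take $G=35$, and the largest coordinate of $g(\xi)$ is $1$. By (5),
$$\Gamma\ge-\delta+1.1\,\frac{\lambda\sinh3\beta}\gamma=-\delta+1.1\,\delta\cosh3\beta\ge\frac\delta{10}.$$
Finally, $\delta\ge3\beta/(4\gamma)\gtrsim\min\{1,\sigma\sqrt k\}$. ∎

## 7 Conclusions

For linear losses, the optimal error of a boosted ensemble is the bias incurred by keeping an estimator inside the decision set. A smooth boundary can make this bias polynomially smaller than the error of the rescaled average. An extension that smooths the hinge and the norm separately attains the optimal rate over $\ell_p$ balls.

For the bodies in Theorem 2, the optimal rates for calls and for ensemble size agree up to constants. We have not determined whether they agree for every convex body, or the sharp dependence on $1-\gamma$ as $\gamma\to1$. Our lower bounds concern the statistical model only.
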